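# Hidden Concavity in Optimal Transmission Scheduling, and a Converse for Sensors Embedded in a Larger Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-enhanced deep reinforcement learning (DRL) for sensor scheduling relies on a few known properties of the optimal solution. This paper asks what the full list of such properties is. We consider $N$ sensors, $M$ channels with i.i.d. block fading, a discount factor $\gamma$, and a sum of nondecreasing age-of-information (AoI) costs, such as the estimation mean-square error (MSE), with finite optimal value.

First, we prove that the optimal cost is nondecreasing and jointly concave in the variables $(\gamma q_n)^{-\tau_n}$. Here $\tau_n$ is the AoI of sensor $n$, and $q_n>0$ is the mean drop probability of its best link. This gives a joint AoI–channel threshold law for every $N$ and $M$.

Second, we prove a converse. Fix $J\le M-1$ sensors with $q_n\in(0,1)$ and a finite range of their AoI. Every function with the two properties above is, up to an additive constant and an arbitrarily small error, the optimal cost of a remote estimation system in which suitably chosen further sensors start from fixed ages. It follows that a finite table of decisions for these $J$ sensors is strictly optimal in some such system if and only if an explicit system of linear inequalities is feasible. For $M\ge3$, the threshold law cannot be improved.

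## I. Introduction

In a wireless networked control system, many sensors report on unstable plants over a few fading channels. The scheduler observes the AoI of each sensor and the quality of each link, and assigns the channels so as to keep the estimation error small. The resulting Markov decision process (MDP) is too large to solve directly. A successful approach is to prove qualitative properties of its solution and build them into a learning algorithm.

Threshold structures for static channels were studied in [2]. For fading channels, Chen et al. [1] showed that the optimal value is monotone in the AoI, and that a sensor keeps its channel when that link improves. They obtained an AoI threshold property for two sensors on one channel, and an asymptotic version for more sensors on one channel. Their algorithms use both threshold properties at all system sizes, and they proposed searching for further structure. Later work added monotonicity of the Q-function [3], and convexity in the AoI for two devices or in an asymptotic sense [4].

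Two questions remain. What AoI structure holds at finite ages for arbitrary $N$ and $M$? And when is the search for structure finished? The second question calls for a theorem saying that everything consistent with the known properties actually occurs.

We address both questions for the discounted problem of [1], assuming a finite optimal cost.

- **Hidden concavity.** For all $N$, $M$ and nondecreasing AoI costs, the optimal cost is jointly concave after an exponential change of the AoI coordinates. When every sensor can lose packets on its best link, the change can be taken to depend only on the channel statistics and the discount factor (Theorem 1).
- **A threshold law for all system sizes.** A sensor keeps its channel as it ages, provided that the product of the link's drop probability and the transformed AoI does not grow (Theorem 2). The channel-state theorem of [1] is the case of unchanged AoI.
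- **A converse for value functions.** Consider $J\le M-1$ sensors over a finite AoI range, in a network whose other sensors may be chosen freely. Every monotone and concave function then occurs as an optimal cost, up to a constant and a small error (Theorem 3). Up to scale, this also holds when the $J$ plants are prescribed scalar plants with $\gamma\rho^2>1$, where $\rho$ is the spectral radius.
- **A characterization of optimal decisions.** In the same setting, we give a necessary and sufficient condition for a finite decision table to be strictly optimal in some system (Theorem 4). For $M\ge3$, it shows that Theorem 2 is sharp.

Several ideas are borrowed. Writing a value function as an envelope of the costs of fixed policies goes back to Smallwood and Sondik [5], and concavity in the error covariance is familiar in sensor selection [6], [7]. The converse is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [8]. The passage from functions to decision tables uses the revealed-preference arguments of Afriat [9] and Border [10]. To our knowledge, the plant-independent coordinates, the threshold law and the converse are new.

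**Outline:** Sections II and III give the model and the problem. Section IV proves the structural properties, and Section V proves the converse. Section VI discusses the consequences for DRL, and Section VII concludes.

## II. System Model

### A. Processes and Estimation Cost

Sensor $n\in\{1,\dots,N\}$ observes a linear time-invariant plant. The plant has system matrix $\mathbf A_n$ with spectral radius $\rho_n>1$, measurement matrix $\mathbf C_n$, and Gaussian process and measurement noises with covariances $\mathbf W_n$ and $\mathbf U_n$. The sensor transmits the estimate of a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$. At AoI $u\in\mathbb N=\{1,2,\dots\}$, the remote MSE is

$$
c_n(u)=\operatorname{Tr}\big(\mathbf A_n^{u}\bar{\mathbf P}_n(\mathbf A_n^{u})^{\top}\big)+\sum_{j=0}^{u-1}\operatorname{Tr}\big(\mathbf A_n^{j}\mathbf W_n(\mathbf A_n^{j})^{\top}\big). \tag{1}
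$$

Write $\Delta g(u)=g(u+1)-g(u)$. Then $\Delta c_n(u)=\operatorname{Tr}(\mathbf A_n^u\mathbf X_n(\mathbf A_n^u)^\top)$, where $\mathbf X_n\succeq0$ is the prior minus the posterior covariance of the local filter. Hence

$$
0\le\Delta c_n(u+1)\le\|\mathbf A_n\|_2^2\,\Delta c_n(u). \tag{2}
$$

For a scalar plant with nonzero process noise, $c_n(u)$ is a strictly increasing affine function of $\rho_n^{2u}$.

By a *system* we mean the model with arbitrary nonnegative, nondecreasing costs $c_n$. In a *remote estimation system*, every cost has the form (1).

### B. Wireless Communications

There are $M\le N$ channels. The channel state in slot $t\ge0$ is described by the matrix $\mathbf D_t=(d_{n,m,t})$ of drop probabilities, whose entries lie in a finite subset of $[0,1]$. These matrices are i.i.d. over time and are observed before each decision. The *outage probability* of sensor $n$ is

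$$
q_n=\mathbb E\big[\min_m d_{n,m,t}\big].
$$

An action $\mathbf a$ assigns the channels to distinct sensors. We write $a_n=m$ if sensor $n$ receives channel $m$, and $a_n=0$ if it is not scheduled. Given the channel state and the action, packets are dropped independently, and the scheduler learns the outcomes. The AoI $\tau_{n,t+1}$ equals $1$ if a packet of sensor $n$ is delivered in slot $t$, and $\tau_{n,t}+1$ otherwise.

When describing a policy, we may leave channels unused. Such a channel can be given to any unscheduled sensor and the outcome ignored, since an extra delivery never increases an AoI.

## III. Problem Formulation and Concave Structure

### A. MDP Formulation

**Problem 1.** For $\gamma\in(0,1)$, find

$$
V(\boldsymbol\tau)=\inf_{\text{policies}}\ \mathbb E\Big[\sum_{t\ge0}\gamma^t\sum_{n=1}^Nc_n(\tau_{n,t})\ \Big|\ \boldsymbol\tau_0=\boldsymbol\tau\Big].
$$

The expectation includes $\mathbf D_0$. This is the problem of [1], written with costs instead of rewards. We assume throughout that $V$ is finite. With $\boldsymbol\tau^+$ denoting the next AoI vector, put

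$$
Q(\boldsymbol\tau,\mathbf D,\mathbf a)=\mathbb E[V(\boldsymbol\tau^+)\mid\boldsymbol\tau,\mathbf D,\mathbf a].
$$

The costs are nonnegative and the action set is finite. Therefore $V$ satisfies the Bellman equation, and a stationary policy that minimizes $Q$ is optimal [11]. We call the minimizers of $Q$ the *optimal actions* at $(\boldsymbol\tau,\mathbf D)$. They are defined for every channel matrix, whatever its probability.

### B. Concave Structure

**Definition 1 (AoI Scale).** A number $R_n\ge1$ is an *admissible growth factor* for sensor $n$ if at least one of the following holds:

- (a) $q_n>0$ and $R_n\ge1/(\gamma q_n)$;
- (b) $\Delta c_n(u+1)\le R_n\Delta c_n(u)$ for all $u$.

The associated *AoI scale* is

$$
x_n(u)=\sum_{j=0}^{u-2}R_n^{\,j},\qquad x_n(1)=0 .
$$

For $R_n>1$, the scale is an increasing affine function of $R_n^u$. Condition (a) does not involve the cost. Condition (b) holds with $R_n=\|\mathbf A_n\|_2^2$ for every plant, by (2), and with $R_n=1$ for a linear AoI cost.

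We call sensors $1,\dots,J$ *tagged*, and write $\mathbf x(\boldsymbol\tau)=(x_1(\tau_1),\dots,x_J(\tau_J))$. The optimal cost is written $V(\boldsymbol\tau,\boldsymbol\sigma)$, where $\boldsymbol\tau$ holds the AoI of the tagged sensors and $\boldsymbol\sigma$ that of the others.

**Definition 2 (Monotone-Concave Function).** For $\mathcal X\subseteq\mathbb N^J$, let $\mathcal C(\mathcal X)$ be the set of functions $f:\mathcal X\to\mathbb R$ with the following property. For every $\mathbf y\in\mathcal X$, there is $\boldsymbol\theta(\mathbf y)\in[0,\infty)^J$ such that

$$
f(\boldsymbol\tau)\le f(\mathbf y)+\boldsymbol\theta(\mathbf y)^\top\big(\mathbf x(\boldsymbol\tau)-\mathbf x(\mathbf y)\big)\quad\text{for all }\boldsymbol\tau\in\mathcal X. \tag{3}
$$

Such an $f$ is the minimum over $\mathbf y$ of the right-hand sides of (3). For finite $\mathcal X$, the members of $\mathcal C(\mathcal X)$ are therefore exactly the functions $F\circ\mathbf x$ with $F:\mathbb R^J\to\mathbb R$ nondecreasing and concave. In that case $\mathcal C(\mathcal X)$ is a closed convex cone, because it is a projection of a polyhedral cone.

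## IV. Structure of the Optimal Solution

The results of this section hold for all $N$ and $M$. They also allow the links to be dependent within a slot.

### A. Hidden Concavity

**Theorem 1.** Let $J\le N$, and give each tagged sensor an admissible growth factor. Then $V(\cdot,\boldsymbol\sigma)\in\mathcal C(\mathbb N^J)$ for every $\boldsymbol\sigma$. In particular, if all $q_n>0$, then $V$ is nondecreasing and jointly concave in $\big((\gamma q_n)^{-\tau_n}\big)_{n\le N}$.

*Proof.* Fix $\mathbf y$ and a policy that is optimal from $(\mathbf y,\boldsymbol\sigma)$. Write its actions as functions of the observed channel matrices and packet outcomes. Use the same functions when the system starts from $(\boldsymbol\tau,\boldsymbol\sigma)$. The actions and deliveries then have the same law in both runs.

Let $s_{n,t}$ be the probability that sensor $n$ has no delivery before slot $t$, and put

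$$
\phi_n(u)=\sum_{t\ge0}\gamma^ts_{n,t}\,c_n(u+t).
$$

Then $\phi_n(y_n)\le V(\mathbf y,\boldsymbol\sigma)<\infty$. After the first delivery of a sensor, its AoI is the same in the two runs. Hence

$$
V(\boldsymbol\tau,\boldsymbol\sigma)\le V(\mathbf y,\boldsymbol\sigma)+\sum_{n=1}^J\big[\phi_n(\tau_n)-\phi_n(y_n)\big]. \tag{4}
$$

The function $\phi_n$ is nondecreasing. We claim that it is finite and satisfies

$$
\Delta\phi_n(u+1)\le R_n\Delta\phi_n(u). \tag{5}
$$

Under (b), finiteness follows from $c_n(u+1)\le(1+R_n)c_n(u)$ for $u\ge2$, and (5) holds term by term.

Under (a), note that $\mathbf D_t$ is independent of the past. Whatever the action, sensor $n$ has no delivery in slot $t$ with conditional probability at least $\min_md_{n,m,t}$. Thus $s_{n,t+1}\ge q_ns_{n,t}$. For every nonnegative sequence $g$, dropping the term $t=0$ gives

$$
\sum_{t\ge0}\gamma^ts_{n,t}\,g(u+t)\ \ge\ \gamma q_n\sum_{t\ge0}\gamma^ts_{n,t}\,g(u+1+t).
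$$

Taking $g=c_n$ proves finiteness, and taking $g=\Delta c_n$ proves (5).

Since $\Delta x_n(u)=R_n^{u-1}$, the ratio $\Delta\phi_n(u)/\Delta x_n(u)$ is nonnegative and nonincreasing. Let $\theta_n$ be its value at $y_n$. Then $\phi_n(u)-\phi_n(y_n)\le\theta_n\big(x_n(u)-x_n(y_n)\big)$ for all $u$. Substituting this in (4) gives (3). ∎

### B. Joint AoI–Channel Threshold Property

**Theorem 2.** Give sensor $i$ an admissible growth factor. Obtain a state $(\boldsymbol\tau',\mathbf D')$ from $(\boldsymbol\tau,\mathbf D)$ by changing only $\tau_i$ and $d_{i,m}$, so that

$$
\tau_i'\ge\tau_i\qquad\text{and}\qquad d'_{i,m}\,x_i(\tau_i'+1)\le d_{i,m}\,x_i(\tau_i+1). \tag{6}
$$

If some optimal action at $(\boldsymbol\tau,\mathbf D)$ gives channel $m$ to sensor $i$, then so does some optimal action at $(\boldsymbol\tau',\mathbf D')$. The same holds with "every" in place of "some".

*Proof.* Let $\boldsymbol\zeta$ be the next AoI vector of the sensors other than $i$. Listing the AoI of sensor $i$ first, put $B(u,\boldsymbol\zeta)=V(u+1,\boldsymbol\zeta)-V(1,\boldsymbol\zeta)$.

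Apply Theorem 1 with only sensor $i$ tagged, at the point $y=\tau_i+1$. For some $\theta\ge0$, it gives

$$
B(\tau_i,\boldsymbol\zeta)\ge\theta\,x_i(\tau_i+1),\qquad
0\le B(\tau_i',\boldsymbol\zeta)-B(\tau_i,\boldsymbol\zeta)\le\theta\,[x_i(\tau_i'+1)-x_i(\tau_i+1)].
$$

Therefore

$$
B(\tau_i,\boldsymbol\zeta)\le B(\tau_i',\boldsymbol\zeta)\le\frac{x_i(\tau_i'+1)}{x_i(\tau_i+1)}B(\tau_i,\boldsymbol\zeta). \tag{7}
$$

Set $d_{i,0}=1$. By independence of the packet outcomes,

$$
Q(\boldsymbol\tau,\mathbf D,\mathbf a)=\mathbb E\big[V(1,\boldsymbol\zeta)+d_{i,a_i}B(\tau_i,\boldsymbol\zeta)\big].
$$

For a fixed action, $\boldsymbol\zeta$ has the same law at the two states. By (6) and (7), passing to the second state does not increase $Q$ when $a_i=m$. By (7), it does not decrease $Q$ when $a_i\ne m$. Both assertions follow. ∎

**Remark 1.** The case $\tau_i'=\tau_i$ is the channel-state threshold theorem of [1]. For an example in which the AoI changes, take a scalar plant with $\rho_i=1.1$. Suppose that the sensor receives a channel at AoI $3$ with drop probability $0.05$. Then it keeps that channel at every AoI from $3$ to $8$ when the drop probability is $0.01$, because $x_i(9)/x_i(4)\approx4.66<5$.

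## V. Completeness of the Structure

Fix $\gamma$, $J\ge1$, $L\ge2$ and $M\ge J+1$. Put $\mathcal X=\{1,\dots,L\}^J$. We consider two classes of remote estimation systems. In both, there are exactly $M$ channels, the links are independent, $V$ is finite, and any number of untagged sensors is allowed.

- **Class A.** The tagged outage probabilities $q_n\in(0,1)$ are prescribed, and the plants are arbitrary. We use $R_n=1/(\gamma q_n)$.
- **Class B.** The tagged plants are prescribed scalar plants with nonzero process noise and $\gamma\rho_n^2>1$. The link distributions are arbitrary. We use $R_n=\rho_n^2$.

### A. Optimal Value Functions

**Theorem 3.** Let $M\ge J+1$, and fix class A or class B. For $f:\mathcal X\to\mathbb R$, the following are equivalent.

1. $f\in\mathcal C(\mathcal X)$.
2. For every $\varepsilon>0$, there are a system in the class, an AoI vector $\boldsymbol\sigma$ with all entries at least $2$, and constants $\alpha>0$ and $C$, such that

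$$
\Big|\frac{V(\boldsymbol\tau,\boldsymbol\sigma)-C}{\alpha}-f(\boldsymbol\tau)\Big|\le\varepsilon\quad\text{for all }\boldsymbol\tau\in\mathcal X .
$$

In class A, one can take $\alpha=1$.

**Remark 2 (Idea of the Construction).** A member of $\mathcal C(\mathcal X)$ is a minimum of finitely many affine functions of $\mathbf x$. We force the scheduler to choose one of them irrevocably. The difficulty is that one choice must set $J$ slopes at once, although a sensor occupies only one channel at a time.

Fading provides the coupling. There are $K$ urgent sensors, and only $K-1$ of them can be served promptly. The remaining one keeps trying whichever of its weak links is currently best. In doing so, it takes each tagged sensor's channel at a rate that we can prescribe.

Two lemmas make this precise. A *step cost* is a cost $w\,\mathbb 1\{u\ge\Theta\}$ with $w\ge0$ and an integer $\Theta\ge2$. Given integers $K\ge2$ and $T\ge1$, put $t_1=K-1$ and $t_2=t_1+T$. For $z\in[0,1]$, define

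$$
S_{n,t}(z)=\prod_{j=0}^{t-1}e_{n,j},\qquad
e_{n,j}=\begin{cases}1,&j<t_1,\\ q_n+(1-q_n)z,&t_1\le j<t_2,\\ q_n,&j\ge t_2,\end{cases}
$$

$$
\Phi_n(u;z)=\sum_{t\ge0}\gamma^tS_{n,t}(z)\,c_n(u+t). \tag{8}
$$

**Lemma 1 (Menu of Plans).** Let $M\ge J+1$ and $\bar z=1/(J+1)$. Let the tagged sensors have nonnegative, nondecreasing costs and numbers $q_n\in(0,1)$ with $\sum_u(\gamma q_n)^uc_n(u)<\infty$. For $k=1,\dots,K$, take any $G_k\in\mathbb R$ and $z_{k,1},\dots,z_{k,J}\in[0,\bar z]$.

For every $\varepsilon>0$, there is a system with $M$ channels, independent links, tagged outage probabilities $q_n$ and finite $V$, in which there are at least $M$ untagged sensors, all with step costs. Moreover, for some constant $C$ and some $\boldsymbol\sigma$ with entries at least $2$,

$$
\Big|V(\boldsymbol\tau,\boldsymbol\sigma)-C-\min_{k}\Big[G_k+\sum_{n=1}^J\Phi_n(\tau_n;z_{k,n})\Big]\Big|\le\varepsilon\quad\text{on }\mathcal X .
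$$

*Proof.* See Appendix A.

**Lemma 2 (Plants with Almost Step Costs).** For every step cost, every $\rho>1$ and every $\eta>0$, there is a plant with spectral radius $\rho$, $\mathbf C=\mathbf I$ and positive definite noise covariances whose MSE satisfies

$$
|c(u)-w\,\mathbb 1\{u\ge\Theta\}|\le\eta\rho^{2u}\quad\text{for all }u .
$$

*Proof.* See Appendix B.

*Proof of Theorem 3.* Statement 2 implies statement 1 by Theorem 1, since $\mathcal C(\mathcal X)$ is a closed convex cone containing the constants.

Conversely, let $f\in\mathcal C(\mathcal X)$ and $K=L^J$. By (3),

$$
f(\boldsymbol\tau)=\min_{k\le K}\Big[g_k+\sum_{n=1}^J\theta_{k,n}x_n(\tau_n)\Big]
$$

with $\theta_{k,n}\ge0$. After an arbitrarily small change of $f$, we may assume that all $\theta_{k,n}>0$. We now arrange that $\Phi_n(\cdot\,;z_{k,n})$ is affine in $x_n$ on $\{1,\dots,L\}$, with slope $\alpha\theta_{k,n}$.

*Class A.* Let $\lambda_n(z)=1+(1-q_n)z/q_n$ and $\theta_n^0=\min_k\theta_{k,n}$. Choose $T$ so large that $\lambda_n(\bar z)^T\ge\theta_{k,n}/\theta_n^0$ for all $k$ and $n$. Then choose $z_{k,n}\in[0,\bar z]$ with $\lambda_n(z_{k,n})^T=\theta_{k,n}/\theta_n^0$.

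Give sensor $n$ the cost $b_n\mathbb 1\{u\ge L+t_2\}$. For $u\le L$, only the terms with $t\ge L+t_2-u\ge t_2$ contribute to (8). Summing them gives

$$
\Phi_n(u;z)=\frac{b_n\,q_n^{-t_1}(\gamma q_n)^{L+t_2}}{1-\gamma q_n}\ \lambda_n(z)^T\,R_n^{\,u}.
$$

This is affine in $x_n(u)$. Choose $b_n>0$ so that the slope at $z=0$ is $\theta_n^0$. The slope at $z_{k,n}$ is then $\theta_{k,n}$, so $\alpha=1$.

*Class B.* Choose $q_n$ slightly below $1/(\gamma\rho_n^2)\in(0,1)$, so that

$$
\gamma\rho_n^2q_n<1<\gamma\rho_n^2\big(q_n+(1-q_n)\bar z\big).
$$

The first inequality gives the summability required in Lemma 1. Since $c_n$ is affine in $\rho_n^{2u}$, the function $\Phi_n(\cdot\,;z)$ is affine in $x_n$. Its slope is a fixed positive multiple of $\sum_t(\gamma\rho_n^2)^tS_{n,t}(z)$.

This slope is continuous in $z$. At $z=0$ it is finite and does not depend on $T$. At $z=\bar z$ it tends to infinity with $T$, by the second inequality. Choose $\alpha$ so that every $\alpha\theta_{k,n}$ is at least the corresponding slope at $z=0$, and then take $T$ large. The intermediate value theorem supplies the $z_{k,n}$.

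*Both classes.* Choose $G_k$ so that the $k$th expression in Lemma 1 equals $\alpha[g_k+\sum_n\theta_{k,n}x_n(\tau_n)]$. The lemma then gives the required approximation, in a system that contains step costs.

Fix $\rho\in(1,\gamma^{-1/2})$, and replace every step cost by a plant from Lemma 2. If all initial AoI are at most $\bar u$, the cost of any policy changes by at most $N\eta\rho^{2\bar u}/(1-\gamma\rho^2)$. Thus $V$ stays finite, and the approximation persists for small $\eta$. ∎

If nothing is assumed about the plants or the outage probabilities, only monotonicity remains.

**Corollary 1.** Let $M\ge J+1$. For every nondecreasing $f:\mathcal X\to\mathbb R$ and every $\varepsilon>0$, some remote estimation system with $M$ channels satisfies $|V(\boldsymbol\tau,\boldsymbol\sigma)-C-f(\boldsymbol\tau)|\le\varepsilon$ on $\mathcal X$, for suitable $\boldsymbol\sigma$ and $C$.

*Proof.* Take $\gamma q_n=\beta$ for all tagged sensors, and put

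$$
\tilde f(\boldsymbol\tau)=\min_{\mathbf y\in\mathcal X}\Big[f(\mathbf y)+\sum_{n=1}^J\beta^{\,y_n-\tau_n+1/2}\Big].
$$

This function lies in $\mathcal C(\mathcal X)$ for class A. Terms with $\mathbf y\ge\boldsymbol\tau$ are at least $f(\boldsymbol\tau)$, and all other terms are at least $\min f+\beta^{-1/2}$. For small $\beta$, we therefore have $f\le\tilde f\le f+J\sqrt\beta$. Apply Theorem 3 to $\tilde f$. ∎

### B. Optimal Decisions

A *decision table* is a finite list of rows $(\boldsymbol\tau^j,\mathbf D^j,\mathbf a^j)$. Here $\boldsymbol\tau^j\in\{1,\dots,L-1\}^J$, $\mathbf D^j\in[0,1]^{J\times M}$, and $\mathbf a^j$ assigns some of the channels to distinct tagged sensors. Columns of $\mathbf D^j$ may consist of ones, so the tagged sensors can be made to compete for a few usable channels.

Let $\mu_{j,\mathbf a}$ be the law of the next tagged AoI vector in row $j$ under assignment $\mathbf a$, and write $\mu f$ for the mean of $f$ under $\mu$. Put

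$$
\mathcal P=\{(j,\mathbf a):\mu_{j,\mathbf a}\ne\mu_{j,\mathbf a^j}\}.
$$

To read the rows as states of a larger system, give the untagged sensors the same AoI vector in every row, and set their current drop probabilities to one. The table is *realizable* in a class if, for some system in the class and some such AoI vector, the optimal actions in each row $j$ are exactly those that induce $\mu_{j,\mathbf a^j}$.

**Theorem 4.** Let $M\ge J+1$, and fix class A or class B. For a decision table, the following are equivalent.

1. The table is realizable.
2. The linear inequalities (3), together with $\boldsymbol\theta(\mathbf y)\ge0$ and
$$
\mu_{j,\mathbf a^j}f<\mu_{j,\mathbf a}f\quad\text{for all }(j,\mathbf a)\in\mathcal P, \tag{9}
$$
have a solution $(f,\boldsymbol\theta)$ on $\mathcal X$.
3. There do not exist probability weights $\omega_{j,\mathbf a}$ on $\mathcal P$ and jointly distributed random vectors
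$$
\mathbf Y\sim\sum_{\mathcal P}\omega_{j,\mathbf a}\,\mu_{j,\mathbf a^j},\qquad \mathbf Z\sim\sum_{\mathcal P}\omega_{j,\mathbf a}\,\mu_{j,\mathbf a}
$$
such that $\mathbb E[\mathbf x(\mathbf Z)\mid\mathbf Y]\le\mathbf x(\mathbf Y)$ componentwise.

Statement 3 identifies the only obstruction to optimality. It is a mixture of deviations whose effect is to lower the transformed AoI, or to spread it without raising its mean.

*Proof.* If the untagged sensors have AoI $\boldsymbol\sigma-\mathbf 1$ in the rows, their next AoI is $\boldsymbol\sigma$ under every action. So $Q$ in row $j$ equals $\mu_{j,\mathbf a}V(\cdot,\boldsymbol\sigma)$.

Suppose that the table is realizable, and let $V_\eta=V(\cdot,\boldsymbol\sigma)+\eta\sum_nx_n$ with $\eta>0$. This function is strictly increasing, and it lies in $\mathcal C(\mathcal X)$ by Theorem 1. For small $\eta$, it satisfies (9) for every assignment that is the restriction of a full action. Any other assignment extends to a full action by adding transmissions. The extension either leaves the law unchanged or strictly lowers the mean of $V_\eta$. Hence (9) holds for all of $\mathcal P$, which proves statement 2.

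Conversely, given $f$ as in statement 2, apply Theorem 3 with $\varepsilon$ less than half the smallest gap in (9). The resulting system has at least $M$ untagged sensors, so each $\mathbf a^j$ can be completed using only those sensors. This system realizes the table.

It remains to compare statements 2 and 3. The vectors $(\mu_{j,\mathbf a}f-\mu_{j,\mathbf a^j}f)_{\mathcal P}$, for $f\in\mathcal C(\mathcal X)$, form a convex cone. By separation, this cone misses the open positive orthant if and only if there are probability weights $\omega$ with

$$
\sum_{\mathcal P}\omega_{j,\mathbf a}\,\mu_{j,\mathbf a}f\le\sum_{\mathcal P}\omega_{j,\mathbf a}\,\mu_{j,\mathbf a^j}f\quad\text{for all }f\in\mathcal C(\mathcal X).
$$

We now use Strassen's theorem [12], [13, Sec. 7.A]. Two finitely supported laws $\nu,\nu^*$ on $\mathbb R^J$ satisfy $\nu F\le\nu^*F$ for all nondecreasing concave $F$ if and only if there are $Z\sim\nu$ and $Y\sim\nu^*$ with $\mathbb E[Z\mid Y]\le Y$. Applying this to the images of the two mixtures under the injective map $\mathbf x$ completes the proof. ∎

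### C. Sharpness of the Threshold Property

In both corollaries below, $J=2$, $M\ge3$, and either class may be used. In all rows, only channel 1 is usable and sensor 2 has AoI $1$.

**Corollary 2.** Let $\tau'\ge\tau$, $d\in[0,1)$ and $d'\in[0,1]$ satisfy $d'x_1(\tau'+1)>d\,x_1(\tau+1)$. Then some system has two states that differ only in $(\tau_1,d_{1,1})$, with the following behavior. Every optimal action gives channel 1 to sensor 1 at $(\tau,d)$, and to sensor 2 at $(\tau',d')$.

*Proof.* Take $L=\tau'+1$ and $d_{2,1}=0$. Choose $b$ with

$$
d\,x_1(\tau+1)<b<\min\{x_1(\tau+1),\,d'x_1(\tau'+1)\}.
$$

Let $f(u,v)=\min\{x_1(u),\ b+x_1(L)\,x_2(v)\}$, which lies in $\mathcal C(\mathcal X)$. In the first row, scheduling sensor 1, sensor 2, or neither gives $d\,x_1(\tau+1)$, $b$, and $x_1(\tau+1)$, respectively. In the second row, the values are $d'x_1(\tau'+1)$, $b$, and $x_1(\tau'+1)$. Theorem 4 applies. ∎

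**Corollary 3.** Let $1>d_{1,1}>d_{2,1}\ge0$, and let $\mathcal T$ be any subset of $\{1,\dots,L-1\}$. In some system, as $\tau_1$ ranges over $\{1,\dots,L-1\}$ with the rest of the state fixed, channel 1 goes to sensor 1 exactly when $\tau_1\in\mathcal T$.

*Proof.* Put $p_n=1-d_{n,1}$ and $g(u)=\sqrt{x_1(u)}$. Let $\chi(1)=0$. Let $\chi(u+1)=1$ for $u\in\mathcal T$, and $\chi(u+1)=-1$ otherwise. Define

$$
f(u,1)=(1-p_1/p_2)\,g(u)+\eta\chi(u),\qquad f(u,v)=g(u)\quad(v\ge2).
$$

For small $\eta>0$, the function $f(\cdot,1)$ is increasing, concave in $x_1$, and at most $g$. Thus (3) holds with $\theta_2=0$ at points with $v\ge2$, and with a large $\theta_2$ at points with $v=1$.

Scheduling sensor 1 gives $(1-p_1)g(\tau_1+1)$. Scheduling sensor 2 gives the same value plus $p_2\eta\chi(\tau_1+1)$. Scheduling neither gives $g(\tau_1+1)$, which is worse than scheduling sensor 1. Theorem 4 applies. ∎

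**Remark 3 (Scope of the Converse).** The construction uses many untagged sensors, high-dimensional plants with steep costs, and both very good and very bad links. The constant $C$ can be large. A particular system, or a restricted range of parameters, may therefore have more structure. The case $M\le J$ is not covered.

Exact zeros and ones are not essential in class A. There, all constructed plants have $\gamma\rho^2<1$, so the cost beyond a long horizon is uniformly small. The finite-horizon value is a minimum of finitely many polynomials in the channel parameters. Hence $V$ is continuous in these parameters. The strict preferences (9) thus survive a small perturbation that moves all drop probabilities into $(0,1)$ and gives every channel state positive probability. The $q_n$ change slightly under this perturbation.

## VI. Consequences for Structure-Enhanced DRL

*1) Critic.* On any finite set of AoI vectors, Theorem 1 shows that $V$ is represented exactly by

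$$
\min_k\big[g_k+\boldsymbol\theta_k^\top\mathbf x(\boldsymbol\tau)\big],\qquad\boldsymbol\theta_k\ge0,
$$

given enough terms. Conversely, consider a shape constraint on $J\le M-1$ coordinates over a finite box. Suppose that it is closed under limits, positive scaling and addition of constants. By Theorem 3, it is valid throughout class A or class B only if it follows from (3).

For example, take $J=2$, $L\ge3$ and $M\ge3$. The function $\min\{x_1+x_2,1\}$ shows that neither convexity in an AoI nor supermodularity of the cost holds in general.

*2) Action selection.* The method of [1] infers an action from the action at a state with a smaller AoI. Theorem 2 makes this inference valid at every system size when (6) holds. Corollary 2 shows that, for $M\ge3$, the trade-off in (6) cannot be relaxed within either class. Theorem 4 tests whether a whole collection of decisions is consistent with strict optimality.

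These statements identify which constraints preserve the optimal solution. We make no claim about training speed.

## VII. Conclusion

For discounted scheduling over i.i.d. fading channels with additive, nondecreasing AoI costs, the optimal cost is monotone and jointly concave on any admissible AoI scale. This yields a joint AoI–channel threshold law for any numbers of sensors and channels. For up to $M-1$ sensors, over a finite AoI range and inside an otherwise unrestricted network, these two properties characterize the possible value functions up to approximation, and the strictly optimal decision tables exactly. The corresponding characterizations for $M\le J$ and for time-correlated fading remain open.

## Appendix A: Proof of Lemma 1

### 1) The system

Call channels $1,\dots,J$ the *home channels*, and channel $J+1$ the *service channel*. Every link not specified below always has drop probability one. Tagged sensor $n$ has drop probability $q_n$ on home channel $n$. Every untagged sensor has drop probability zero on the service channel.

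All untagged sensors have costs of the form $w\,\mathbb 1\{u\ge\Theta\}$, with $\Theta=t_2+N$. A sensor *due at time* $t\le t_2$ starts with AoI $\Theta-t\ge2$. If it has no delivery before slot $t$, it pays its weight $w$ at each time from $t$ up to and including the slot of its first delivery. We then call it *overdue*. After a delivery, it pays nothing up to time $t_2$.

The untagged sensors are the following.

- **Home blockers.** For each $n\le J$, there are $K-1$ sensors with weight $\Gamma_2$, due at time $t_1$. They also have drop probability zero on home channel $n$.
- **Service blockers.** There are $T$ sensors with weight $\Gamma_2$, due at time $t_2$.
- **Contenders.** There are $K$ sensors, indexed by $k$, with weights $w_k$ and due at time $t_1$.
- **Padding.** Sensors with weight zero and initial AoI $2$ are added, if needed, to reach $M$ untagged sensors.

The link of contender $k$ to home channel $n$ is *on* with probability $z_{k,n}/(1-\sum_{j<n}z_{k,j})$, independently over links and slots. Its success probability is $\delta/n$ when it is on, and zero otherwise. In each slot, home channel $n$ is therefore the contender's best available home link with probability $z_{k,n}$. We require

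$$
0<\delta<\frac1{J\,t_2\,(T+2)}. \tag{10}
$$

Put $h_k=\sum_nz_{k,n}\delta/n$, and define

$$
\ell_k=\sum_{t=t_1}^{t_2}\gamma^t(1-h_k)^{t-t_1},\qquad w_k=\frac{\Gamma_1+G_k'}{\ell_k}.
$$

The parameters will be chosen in the order $\delta$, $(G_k')_k$, $\Gamma_1$, $\Gamma_2$.

The untagged costs are bounded. A tagged sensor that always uses its home channel has finite cost, by the summability assumption. Hence $V$ is finite.

We generate packet outcomes from independent uniform variables, one for each sensor and slot. This lets us compare policies on the same sample path.

### 2) Upper bound

*Plan $k$* is the following policy.

- In slots $0,\dots,t_1-1$, each home channel serves its $K-1$ blockers. The service channel serves all contenders except $k$.
- In slots $t_1,\dots,t_2-1$, the service channel serves the service blockers. Until it is delivered, contender $k$ uses its best home link whenever one is on. The other home channels carry their tagged sensors.
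- From slot $t_2$ on, every tagged sensor uses its home channel. The service channel serves the untagged sensors cyclically, starting with contender $k$.

After its first delivery, no untagged sensor reaches AoI $\Theta$. The only untagged cost is that of contender $k$, with expectation $w_k\ell_k=\Gamma_1+G_k'$.

Let $S^\delta_{k,n,t}$ be the probability that tagged sensor $n$ has no delivery before slot $t$ under plan $k$. Its expected cost is $\Phi^\delta_{k,n}(\tau_n)+\psi_{k,n}$, where

$$
\Phi^\delta_{k,n}(u)=\sum_{t\ge0}\gamma^tS^\delta_{k,n,t}\,c_n(u+t).
$$

The term $\psi_{k,n}$ is the cost after the first delivery. It is finite and does not depend on $\tau_n$. Set $G_k'=G_k-\sum_n\psi_{k,n}$. Then

$$
V(\boldsymbol\tau,\boldsymbol\sigma)\le\Gamma_1+\min_k\Big[G_k+\sum_n\Phi^\delta_{k,n}(\tau_n)\Big]. \tag{11}
$$

### 3) Reduction to finitely many strategies

We show that (11) is an equality on $\mathcal X$ for suitable $\Gamma_1$ and $\Gamma_2$.

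Given any policy, discard all untagged costs after time $t_2$, and let every tagged sensor use its home channel from slot $t_2$ on. This can only lower the cost. The result depends only on the decisions in slots $0,\dots,t_2-1$. It is therefore minimized by one of finitely many deterministic strategies, which map observed histories to actions.

For such a strategy, the lower bound has the form

$$
\Gamma_2\,I_2+\Gamma_1\,I_1+I_0(\boldsymbol\tau). \tag{12}
$$

Here $I_2$ is the expected discounted number of overdue blockers, summed up to time $t_2$. Next, $I_1=\sum_k\xi_k$, where

$$
\xi_k=\frac1{\ell_k}\,\mathbb E\sum_{t=t_1}^{t_2}\gamma^t\,\mathbb 1\{\text{contender }k\text{ is overdue at time }t\}.
$$

Finally, $I_0(\boldsymbol\tau)$ is $\sum_kG_k'\xi_k$ plus the expected tagged cost. These quantities are finite and do not depend on $\Gamma_1$ or $\Gamma_2$. Every plan has $I_2=0$ and $I_1=1$.

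### 4) Strategies with $I_2=0$

Under such a strategy, almost surely no blocker is overdue up to time $t_2$. Call a slot before $t_1$ *regular* if each home channel carries one of its own undelivered blockers, and the service channel carries an undelivered contender.

*(a) Some slot before $t_1$ is irregular.* Condition on the history up to and including the action in the first such slot.

At most $K-2$ contenders are delivered on the service channel before slot $t_1$. This is immediate if the service channel caused the irregularity. If a home channel caused it, one of that channel's blockers must use the service channel before slot $t_1$, and the same bound follows. Moreover, the service blockers need $T$ of the first $t_2$ slots. So at most $K-1$ contenders are delivered on the service channel before slot $t_2$.

No contender has used a home channel before the irregular slot. With conditional probability at least $1-Jt_2\delta$, none succeeds on a home channel before slot $t_2$. On this event, one contender is overdue at all times $t_1,\dots,t_2$, and a second is overdue at time $t_1$.

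Let $\Lambda=\sum_{t=t_1}^{t_2}\gamma^t$. Then $\ell_k\le\Lambda\le(T+1)\gamma^{t_1}$. By (10), the conditional expectation of the normalized contender cost is at least

$$
(1-Jt_2\delta)\,\frac{\Lambda+\gamma^{t_1}}{\Lambda}\ \ge\ (1-Jt_2\delta)\,\frac{T+2}{T+1}\ >\ 1 .
$$

*(b) All slots before $t_1$ are regular.* Exactly one contender $k$ remains. The service blockers occupy the service channel in all slots $t_1,\dots,t_2-1$.

In each of these slots, the undelivered contender succeeds with conditional probability at most $h_k$. Equality requires that it use its best home link whenever one is on. Its normalized cost thus has conditional expectation at least $1$. Equality holds only if it behaves almost surely as in plan $k$.

Together, (a) and (b) show that $I_2=0$ implies $I_1\ge1$.

Now suppose that $I_2=0$ and $I_1=1$. Then almost surely all slots before $t_1$ are regular, and the remaining contender $k$ behaves as in plan $k$. The index $k$ is determined before slot $t_1$, so it is independent of all later channel states and packet variables. Also, $\xi_k$ is the probability that contender $k$ remains.

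Given $k$, a tagged sensor can be delivered only in slots in which plan $k$ also lets it transmit. Its cost is therefore at least its cost under plan $k$, on every sample path. Hence (12) is at least the right-hand side of (11).

### 5) Choice of the parameters

There are finitely many strategies and finitely many $\boldsymbol\tau\in\mathcal X$. Choose $\Gamma_1$ so large that all $w_k>0$, and that (12) exceeds the right-hand side of (11) whenever $I_2=0$ and $I_1>1$. Then choose $\Gamma_2$ so large that the same holds whenever $I_2>0$. With these choices, (11) is an equality.

It remains to compare $\Phi^\delta_{k,n}$ with (8). If contender $k$ kept transmitting until slot $t_2$ regardless of its outcomes, the survival probability of tagged sensor $n$ would be exactly $S_{n,t}(z_{k,n})$. The contender succeeds before slot $t_2$ with probability at most $T\delta$. From slot $t_2$ on, both survival probabilities are multiplied by $q_n$ in each slot. Therefore, for $u\le L$,

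$$
\big|\Phi^\delta_{k,n}(u)-\Phi_n(u;z_{k,n})\big|\le T\delta\sum_{t\ge0}\gamma^tq_n^{\max\{t-t_2,\,0\}}c_n(L+t).
$$

The series converges and does not depend on $\delta$. Choosing $\delta$ small enough at the outset proves the lemma, with $C=\Gamma_1$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbf e_0,\dots,\mathbf e_\Theta$ be the standard basis of $\mathbb R^{\Theta+1}$. For $\kappa,\kappa'>0$, define $\mathbf A$ by

$$
\mathbf A\mathbf e_0=\rho\,\mathbf e_0,\qquad
\mathbf A\mathbf e_j=\mathbf e_{j+1}\ \ (1\le j\le\Theta-2),\qquad
\mathbf A\mathbf e_{\Theta-1}=\sqrt{w/\kappa}\;\mathbf e_\Theta,\qquad
\mathbf A\mathbf e_\Theta=0 .
$$

Its spectral radius is $\rho$. Take $\mathbf W=\kappa\,\mathbf e_1\mathbf e_1^\top+\kappa'\mathbf I$, $\mathbf C=\mathbf I$ and $\mathbf U=\kappa'\mathbf I$. The filter is at least as accurate as the current measurement, so $\bar{\mathbf P}\preceq\kappa'\mathbf I$.

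In (1), the part $\kappa\,\mathbf e_1\mathbf e_1^\top$ contributes

$$
\kappa\sum_{j<u}\|\mathbf A^j\mathbf e_1\|^2=\kappa\min\{u,\Theta-1\}+w\,\mathbb 1\{u\ge\Theta\}.
$$

The remaining terms are nonnegative, and their sum is at most $\kappa'\sum_{j\le u}\|\mathbf A^j\|_F^2$. Since $\mathbf A$ is the direct sum of the scalar $\rho$ and a nilpotent matrix, this is at most $\kappa'C_{\mathbf A}\rho^{2u}$, where $C_{\mathbf A}$ depends only on $\mathbf A$. Choose $\kappa\le\eta/(2\Theta)$, and then $\kappa'\le\eta/(2C_{\mathbf A})$. ∎
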